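# A Short Convergence Proof for the Non-Monotone PATH Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of Dirkse and Ferris for the PATH algorithm. The theorem assumes a uniform first-order approximation with uniformly Lipschitz local inverses and a continuation property. The original proof applies the approximation bound outside the level set on which it is stated, and we prove all of the conclusions under that reading. With the bound confined to the level set, we prove them for the linearization used in the solver and, for general approximations, for every run with bounded residuals. An example shows that this last restriction cannot be removed.

## 1 Introduction

Newton's method usually needs damping when it is started far from a solution. For nonsmooth equations, Ralph [10] showed how to damp it by searching along a path to the Newton point; a textbook account is given by Facchinei and Pang [4, Chapter 8]. Damping can in turn be relaxed by the watchdog technique of Chamberlain et al. [2] and by the non-monotone rules of Grippo, Lampariello and Lucidi [7, 8] and Ferris and Lucidi [6].

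Dirkse and Ferris [3] combined these devices in the PATH algorithm. Given $f:\mathbb R^n\to\mathbb R^n$ and a product $B$ of nonempty closed intervals, the algorithm solves the associated mixed complementarity problem by finding a zero of Robinson's normal map [11],

$$f_B(x):=f(\pi_B(x))+x-\pi_B(x),$$

where $\pi_B$ is the Euclidean projection onto $B$. Their main result [3, Theorem 8] asserts global convergence at a superlinear rate. Later analyses, such as those of Ferris, Kanzow and Munson [5] and Bütikofer [1], concern modified algorithms under other assumptions. We know of no proof of the theorem itself other than the original.

The aim of this paper is to give a simpler one. The proof in [3] distinguishes runs with finitely and infinitely many unchecked steps, follows three subsequences, and treats a checked step differently according to the step before it. It also takes from [10] a path lifting lemma, a reduction to open neighborhoods and, in two places, the convergence analysis of the method without a watchdog.

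Our proof uses no outside result and treats all checked steps alike. One lemma bounds the step length from below in terms of the current residual, whether or not the current point is in the level set. A one-line induction then drives the reference values to zero, and the same lemma shows that only Newton steps follow a check point with small residual. The unchecked steps matter only in that the residuals must stay bounded.

The individual estimates are not new. The descent estimate and the use of a lower bound on the step length come from [10] and [3]. The application of the former to short unchecked steps is from [3], as is the closing rate estimate, which is standard (see also [10, 12]). Paths are constructed by the classical continuation argument [9, 10]. What we add is the arrangement that removes the case analysis and the appeals to [10], together with the results of Section 4.

One point about the statement needs care. As printed, the theorem bounds the approximation error only between two points of a level set $X_0$. Its proof, in the display following equation (18) of [3], applies that bound to the ends of an unchecked step in order to show that the step ends in $X_0$. We treat both readings. The reading used in that proof is covered by case (a) of Theorem 4. Under the printed reading, case (b) gives the conclusions whenever the residuals are bounded. The conclusions themselves imply bounded residuals, so this covers every instance in which the printed statement is true.

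Section 2 describes the algorithm, and Section 3 contains the convergence proof. Section 4, on which that proof does not depend, shows that the printed assumptions suffice for the solver's linearization but not for arbitrary approximations. Section 5 concludes.

Our notation is as follows. The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $s_+:=\max\{s,0\}$. A map $A$ is *continuously invertible near* $y$ if it restricts to a bijection, with continuous inverse, from a neighborhood of $y$ onto a neighborhood of $A(y)$.

## 2 The PATH Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous; the case considered in [3] is $F=f_B$ with $f$ continuous. Fix $\alpha_0,\bar\Delta>0$, constants $\sigma,\beta,\tau\in(0,1)$, and integers $\bar m\ge0$ and $\bar n\ge1$. Put

$$\varphi(x):=\|F(x)\|,\qquad X_0:=\{x\mid\varphi(x)\le\alpha_0\},\qquad X_1:=X_0+\bar n\bar\Delta\,\mathbb B.$$

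### 2.1 Approximation

For each $x\in X_1$ we are given an approximation $A_x:\mathbb R^n\to\mathbb R^n$ with $A_x(x)=F(x)$. For $F=f_B$ with $f$ differentiable, the solver uses the linearization

$$A_x(y)=f(\pi_B(x))+\nabla f(\pi_B(x))\bigl(\pi_B(y)-\pi_B(x)\bigr)+y-\pi_B(y).\tag{1}$$

The theorem allows any family that satisfies the following assumptions of [3].

**(A1)** For each $x\in X_0$, $\|A_x(y)-F(y)\|=o(\|y-x\|)$ as $y\to x$. Moreover, there is a function $h:[0,\infty)\to[0,\infty]$, with $h(0)=0$ and $h(s)=o(s)$ as $s\downarrow0$, such that for all $x,y\in X_0$,

$$\|A_x(y)-F(y)\|\le h(\|y-x\|).\tag{2}$$

**(A2)** There are $\delta,\epsilon,L>0$ such that, for each $x\in X_1$, $A_x$ maps a set $U_x\supset x+\delta\mathbb B$ bijectively onto a set $V_x\supset F(x)+\epsilon\mathbb B$, and the inverse is Lipschitz of modulus $L$.

**(A3)** Let $x\in X_1$ and $T\in(0,1]$. Suppose that $p:[0,T)\to\mathbb R^n$ is continuous, that

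$$p(0)=x,\qquad A_x(p(t))=(1-t)F(x)\tag{3}$$

on $[0,T)$, and that $A_x$ is continuously invertible near every $p(t)$. Then $p$ has a continuous extension to $[0,T]$ that satisfies (3).

### 2.2 Path Generation

At each iteration the algorithm follows a solution of (3) until it reaches a zero of $A_x$ or invertibility fails.

**Definition 1** *A* maximal path *from $x$ is a continuous map $p:[0,T]\to\mathbb R^n$, with $T\in(0,1]$, that satisfies (3) and for which either $T=1$ or $A_x$ is not continuously invertible near $p(T)$.*

### 2.3 Non-Monotone Stabilization

Certain iterates $c^0,c^1,\dots$ are designated *check points*. Each has a *reference value* $\mathcal R_j$, of which we require only that

$$\varphi(c^j)\le\mathcal R_j\le\max\{\varphi(c^i)\mid (j-\bar m)_+\le i\le j\}.\tag{4}$$

Every updating rule allowed in [3] has this property. The descent test for a point $p(t)$ of a path is

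$$\varphi(p(t))\le(1-\sigma t)\mathcal R_j.\tag{NmD}$$

The *pathsearch* returns $t=T$ if this value passes the test. Otherwise it returns some $t\in(0,T]$ that passes the test and satisfies

$$t\ge\tau\bar t,\qquad \bar t:=\sup\{s\in[0,T]\mid\text{(NmD) holds on }[0,s]\}.\tag{NmPs}$$

**Algorithm PATH**

1) Given $x^0$, set $k=j=0$, $c^0=x^0$, $\mathcal R_0=\varphi(x^0)$ and $\Delta=\bar\Delta$.

2) Stop if $F(x^k)=0$. Otherwise take a maximal path $p:[0,T]\to\mathbb R^n$ from $x^k$.

3) [d-step] If fewer than $\bar n$ d-steps have been taken since $c^j$, and $\|p(T)-x^k\|<\Delta$, set $x^{k+1}=p(T)$, multiply $\Delta$ by $\beta$, and go to Step 6.

4) [m-step] If $t=T$ satisfies (NmD), set $x^{k+1}=p(T)$. Otherwise take a *watchdog step*: restore $k$ and $\Delta$ to their values at $c^j$, apply the pathsearch to the maximal path $p$ from $c^j$, and set $x^{k+1}=p(t)$.

5) Set $c^{j+1}=x^{k+1}$, increase $j$ by one, and choose $\mathcal R_j$ according to (4).

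6) Increase $k$ by one and return to Step 2.

A watchdog step discards the d-steps taken since the last check point. The sequence $\{x^k\}$ consists of the points that are retained.

## 3 A Global Convergence Result

Assume (A1)–(A3) throughout this section. We first check that Step 2 can be carried out.

**Lemma 2** *There is a maximal path from every $x\in X_1$.*

**Proof** Call a map $p$ *regular* if it satisfies the hypotheses of (A3) for some $T$. Suppose that $A_x(y)=(1-s)F(x)$ and that $A_x$ is continuously invertible near $y$, with local inverse $g$. For $t$ near $s$, the curve $t\mapsto g((1-t)F(x))$ is continuous, solves the second equation in (3), and consists of points near which $A_x$ is continuously invertible. By (A2), the choice $y=x$, $s=0$ gives a regular map.

Two regular maps agree on their common interval, because the set where they agree contains $0$, is closed by continuity, and is open by local injectivity. The union of all regular maps is therefore a regular map $p$ on some $[0,T)$, and (A3) extends it to $[0,T]$. If this path were not maximal, the construction above with $y=p(T)$ and $s=T$ would give a regular map on a longer interval. □

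Now fix $r\in(0,\delta]$ such that $h(s)\le(1-\sigma)s/L$ on $[0,r]$, and fix $\rho$ with $0<\rho<\min\{\epsilon,r/L\}$. Let $p$ be a maximal path from $x\in X_1$. *If $\|p(t)-x\|\le r$*, then $x$ and $p(t)$ lie in $U_x$, so

$$\|p(t)-x\|\le L\|A_x(p(t))-A_x(x)\|=Lt\varphi(x).\tag{5}$$

*If, in addition, (2) holds for $x$ and $y=p(t)$*, then

$$\varphi(p(t))\le(1-t)\varphi(x)+\frac{1-\sigma}{L}\|p(t)-x\|\le(1-\sigma t)\varphi(x).\tag{6}$$

The next lemma removes these two provisos on an initial part of the path.

**Lemma 3** *Let $p:[0,T]\to\mathbb R^n$ be a maximal path from $x\in X_1$, where $F(x)\ne0$. Then*

$$T\ge\theta(x):=\min\{1,\rho/\varphi(x)\}.$$

*If $x\in X_0$, then (5) and (6) hold for all $t\in[0,\theta(x)]$.*

**Proof** For $t\le\min\{T,\theta(x)\}$, the distance $\|p(t)-x\|$ cannot equal $r$, since (5) would then give $r\le L\rho$. It starts at zero and is continuous, so it stays below $r$, and (5) holds for these $t$. If $T<\theta(x)$, it follows that $p(T)$ is interior to $U_x$, while $(1-T)F(x)$ is interior to $V_x$ because $T\varphi(x)<\epsilon$. This contradicts maximality.

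Let $x\in X_0$. By (5) and the first part of (A1), $\varphi(p(t))\le(1-t)\varphi(x)+o(t)<\alpha_0$ for small $t>0$. On $(0,\theta(x)]$ the value $\varphi(p(t))$ cannot equal $\alpha_0$, since (2) would then apply and (6) would give $\varphi(p(t))<\alpha_0$. Hence $p(t)$ stays in $X_0$, and (6) holds throughout. □

**Theorem 4** *Let $F$ be continuous, let (A1)–(A3) hold, and let $x^0\in X_0$. Then Algorithm PATH is well defined. Suppose that it does not stop at a zero of $F$, and that either*

*(a) inequality (2) holds for all $x\in X_0$ and $y\in X_1$, or*

*(b) the residuals $F(x^k)$ are bounded.*

*Then $\{x^k\}$ converges Q-superlinearly to a zero $x^*$ of $F$, the residuals converge to zero, and $\{\mathcal R_j\}$ converges to zero R-linearly. If $\|A_x(x^*)-F(x^*)\|\le\kappa\|x-x^*\|^2$ for some $\kappa>0$ and all $x$ near $x^*$, then $\{x^k\}$ converges Q-quadratically.*

**Proof** *The algorithm is well defined.* By (NmD), (4) and induction, $\varphi(c^j)\le\mathcal R_j\le\alpha_0$. Every point generated is reached from a check point by at most $\bar n$ steps shorter than $\bar\Delta$. It therefore lies in $X_1$, where Lemma 2 provides a path. In a watchdog step, Lemma 3 gives $\bar t\ge\theta(c^j)>0$, and $t=\bar t$ satisfies (NmD) by continuity. Thus the pathsearch can be carried out.

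*Condition (a) implies (b).* A watchdog step restores $\Delta$, so the $i$th retained d-step is shorter than $\beta^{i-1}\bar\Delta$. From some check point on, all retained d-steps are therefore shorter than $r$. By (a) and (6), such a step from a point of $X_0$ ends in $X_0$. Since the check points also lie in $X_0$, all but finitely many iterates do.

*The reference values converge.* Let $\varphi(x^k)\le C$ for all $k$. By Lemma 3 and (NmPs), every new check point is obtained from some $x^k$ with a step length $t\ge\tau\theta(x^k)$ that satisfies (NmD). Hence

$$\varphi(c^{j+1})\le\lambda^{\bar m+1}\mathcal R_j,\qquad\text{where }\ \lambda:=\bigl(1-\sigma\tau\min\{1,\rho/C\}\bigr)^{1/(\bar m+1)}\in(0,1).$$

If $\varphi(c^i)\le\lambda^i\alpha_0$ for all $i\le j$, then (4) gives $\mathcal R_j\le\lambda^{j-\bar m}\alpha_0$, and so $\varphi(c^{j+1})\le\lambda^{j+1}\alpha_0$. By induction these bounds hold for every $j$. There are infinitely many check points, since at most $\bar n$ d-steps occur in succession. Thus $\mathcal R_j\to0$ R-linearly.

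*The iterates converge.* In particular, some check point $x^k$ satisfies

$$\varphi(x^k)\le\min\{\rho,\mathcal R\},\tag{7}$$

where $\mathcal R$ is the current reference value. Whenever (7) holds, we have $x^k\in X_0$ and $\theta(x^k)=1$. Lemma 3 then gives $T=1$ and shows that $p(1)$ satisfies (NmD). So $p(1)$ is accepted, in Step 3 or in Step 4, and

$$A_{x^k}(x^{k+1})=0,\qquad\|x^{k+1}-x^k\|\le L\varphi(x^k),\qquad\varphi(x^{k+1})\le(1-\sigma)\varphi(x^k).\tag{8}$$

The reference value is either unchanged or reset to at least $\varphi(x^{k+1})$, so (7) holds again at $x^{k+1}$. Consequently (8) holds from then on. The steps are bounded by a geometric sequence, so $x^k$ converges to some $x^*$, and $F(x^*)=\lim F(x^k)=0$.

For large $k$, both $x^{k+1}$ and $x^*$ lie in $x^k+\delta\mathbb B$. By (A2) and (8),

$$\|x^{k+1}-x^*\|\le L\|A_{x^k}(x^{k+1})-A_{x^k}(x^*)\|=L\|F(x^*)-A_{x^k}(x^*)\|.$$

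Since $x^k,x^*\in X_0$, the right side is $o(\|x^k-x^*\|)$ by (2). Under the last hypothesis of the theorem it is at most $L\kappa\|x^k-x^*\|^2$. □

No watchdog step occurs once (7) holds. Only finitely many points are discarded, so the conclusions are the same if those points are counted as iterates.

## 4 The Uniformity Assumption

In this section (2) is assumed only for $x,y\in X_0$, exactly as printed in [3]. By Theorem 4, the only question is whether the residuals are bounded.

### 4.1 Bounded Level Sets and the Linearization

**Proposition 5** *Let (A1)–(A3) hold and let $x^0\in X_0$. Suppose that $X_0$ is bounded, or that $F=f_B$ with $f$ differentiable and $A_x$ given by (1). Then every run that does not stop has bounded residuals, and so satisfies the conclusions of Theorem 4.*

**Proof** If $X_0$ is bounded, then so is $X_1$, and the continuous map $F$ is bounded on it.

Consider the second case. By (NmD) and (4),

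$$\sup_{j\ge1}\varphi(c^j)=\max_{1\le j\le\bar m+1}\varphi(c^j)=:\alpha<\alpha_0.$$

Choose $\gamma>0$ such that $\alpha+(\bar n+1)\gamma\le\alpha_0$ and $h(s)<s$ on $(0,\gamma]$. We claim that a d-step from $x$ to $y$, with $\|y-x\|\le\gamma$ and $\varphi(x)\le\alpha_0-2\gamma$, satisfies $\varphi(y)\le\varphi(x)+\gamma$. From some check point on, all retained d-steps are shorter than $\gamma$. Applying the claim at most $\bar n$ times after each later check point then keeps the iterates in $X_0$.

To prove the claim, note that $\pi_B$ acts on each coordinate separately. For $s\in[0,1]$, the intermediate value theorem gives a point $w_s$, in the box with opposite corners $x$ and $y$, such that

$$\pi_B(w_s)=(1-s)\pi_B(x)+s\pi_B(y).$$

Take $w_0=x$ and $w_1=y$. Since $A_x(w)-w$ is an affine function of $\pi_B(w)$,

$$A_x(w_s)=(1-s)A_x(x)+sA_x(y)+\bigl[w_s-(1-s)x-sy\bigr].$$

We have $\|A_x(y)\|\le\varphi(x)$ by (3), and therefore $\|A_x(w_s)\|\le\varphi(x)+\gamma$.

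The error $e(s):=\|F(w_s)-A_x(w_s)\|$ is a continuous function of $\pi_B(w_s)$, hence of $s$, and $e(0)=0$. If $e(s)=\gamma$, then $\varphi(w_s)\le\varphi(x)+2\gamma\le\alpha_0$, and (2) gives the contradiction $e(s)<\gamma$. Hence $e(1)<\gamma$, which proves the claim. □

### 4.2 A Divergent Example

For general approximations, (A1)–(A3) alone do not give convergence. In the example below, each d-step leaves a thin component of $X_0$ for a point with a very large residual. The following m-step returns to $X_0$ with so small a step length that (NmD) demands almost no decrease.

**Example 6** *There are a continuous $F:\mathbb R^2\to\mathbb R^2$ and continuous maps $A_x$ satisfying (A1)–(A3) for which Algorithm PATH, with suitable parameters and $x^0\in X_0$, generates an unbounded sequence with $\varphi(x^k)>2$ for all $k$.*

Take $B=\mathbb R^2$, so that $F=f=f_B$. Let $\alpha_0=3$, $\bar\Delta=\bar n=1$ and $\beta=1/2$; the other parameters are arbitrary. For $j\ge0$ put $a_j=2+2^{-j}$ and $W_j=2^{j+7}$.

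Let $\psi$ be the triangle wave with $\psi(u)=u$ on $[-4,4]$ and $\psi(u+8)=-\psi(u)$. Let $\mu:\mathbb R\to[1,\infty)$ be continuous and constant on each interval $|u-8i|\le7/2$, $i\in\mathbb Z$, with value $W_j^2$ when $i=2j\ge0$. Define

$$F(u,v):=(\psi(u),\mu(u)v).$$

Then $X_0$ is a union of solid ellipses $E_i$, centered at $(8i,0)$ and at distance at least $2$ from one another. On a neighborhood of $E_i$, $F$ agrees with an affine bijection $G_i$ whose inverse is Lipschitz of modulus $1$. Set

$$c^j:=(16j+a_j,\,0),\qquad y^j:=c^j+(0,\,1/W_j),$$

so that $F(c^j)=(a_j,0)$ and $F(y^j)=(a_j,W_j)$. At all points other than these, take $A_x=G_i$ if $x\in E_i$, and $A_x(y)=F(x)+y-x$ if $x\notin X_0$.

*The approximation at $c^j$.* Let $H_j$ be the homeomorphism obtained by applying, in order, the two shears

$$(\xi,\eta)\mapsto\bigl(\xi,\ \eta+W_j(1-\xi)_+\bigr),\qquad(\xi,\eta)\mapsto\bigl(\xi+a_j(2\eta/W_j-1)_+,\ \eta\bigr).$$

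Put $A_{c^j}:=H_j^{-1}\circ G_{2j}$. Its inverse is

$$(\xi,\eta)\mapsto\Bigl(16j+\xi+a_j\bigl(2\eta/W_j+2(1-\xi)_+-1\bigr)_+,\ \ \eta/W_j^2+(1-\xi)_+/W_j\Bigr),$$

which is Lipschitz of modulus $8$ and sends $0$ to $y^j$. The maximal path from $c^j$ therefore ends at $y^j$. Since $H_j$ is the identity on $\{\xi\ge1,\ \eta\le W_j/2\}$, the map $A_{c^j}$ agrees with $F$ near $c^j$ and on $X_0\cap(c^j+\mathbb B)$.

*The approximation at $y^j$.* Let $D_j:=\|c^{j+1}-y^j\|$, which lies in $[15,16]$. Let $P_j$ be the projection onto $D_j\mathbb B$, and let $Q_j$ be the rotation taking $c^{j+1}-y^j$ to a positive multiple of $-F(y^j)$. Put

$$A_{y^j}(y):=F(y^j)+Q_jP_j(y-y^j).$$

This map is an isometry on $y^j+D_j\mathbb B$, its range is $F(y^j)+D_j\mathbb B$, and it is locally injective only in the interior of the first ball. The maximal path from $y^j$ is thus the segment to $c^{j+1}$, with

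$$T=D_j/\varphi(y^j)\le16/W_j=2^{-j-3}.$$

*The assumptions.* (A1) holds with $h=0$ on $[0,1]$ and $h=\infty$ elsewhere, as [3, Definition 4] permits. (A2) holds with $\delta=\epsilon=1$ and $L=8$. (A3) holds at $y^j$ by the description just given, and elsewhere because $A_x$ is a homeomorphism of $\mathbb R^2$.

*The run.* Start at $x^0=c^0$. On arrival at $c^j$ we have $\Delta=2^{-j}>1/W_j$, so a d-step to $y^j$ is taken. The m-step from $y^j$ accepts $c^{j+1}$, because

$$(1-\sigma T)\mathcal R_j\ge(1-2^{-j-3})a_j\ge a_j-3\cdot2^{-j-3}>a_{j+1}=\varphi(c^{j+1}).$$

The iterates are therefore $c^0,y^0,c^1,y^1,\dots$, which have the stated properties. □

## 5 Conclusion

The convergence theory of Algorithm PATH reduces to the step length and descent bounds of Lemma 3. Under (A1)–(A3), a run that does not stop converges to a zero, at the rates asserted in [3], if and only if its residuals are bounded. They are bounded when the approximation bound is read as in the original proof, when the level set is bounded, and when the approximation is the solver's linearization. Example 6 shows that they need not be bounded in general.
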